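# Optimal Width for Global Convergence of Deep Equilibrium Models with General Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Truong recently studied gradient descent for Deep Equilibrium Models (DEQs) whose activation has bounded first and second derivatives. He obtained linear convergence to zero loss at width $\tilde O(n^3/\lambda_*^2)$, where $n$ is the sample size and $\lambda_*$ is the least eigenvalue of the population Gram matrix. This paper shows that the optimal width for this class of activations is $n^2/\lambda_*^2$, up to logarithmic factors. The main result is the lower bound. Within a polylogarithmic factor of this width, we construct a DEQ for which gradient descent converges, with high probability, to a local minimum that predicts $0$ on a constant fraction of the inputs, although every label is $1$. The initial Gram matrix is positive definite, and the equilibrium remains unique throughout training. To follow the trajectory outside the kernel regime, we introduce a norm that controls the effect of weight sharing on every neuron.

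## 1 Introduction

The usual explanation of why gradient descent trains a wide neural network has two parts. A Gram matrix is shown to be positive definite at initialization, and it is then shown to remain so during training. For feedforward networks, the first part needs only nearly linear width (Banerjee et al., 2023). On general data and with standard initialization, the known arguments for the second part need more (Du et al., 2019; Nguyen, 2021). With $\lambda$ the relevant least eigenvalue, widths of order $n^2/\lambda^2$ appear for two-layer ReLU networks with coupled initialization (Munteanu et al., 2022) and for smooth deep networks trained by Langevin dynamics (Tsipory et al., 2026).

Less is known about necessity. For the quadratic loss, Munteanu et al. (2022) give a lower bound of order $n$, which comes from the capacity of the network. Linear pieces of an activation can create spurious local minima (Yun et al., 2019; Ding et al., 2022), but this does not show that gradient descent reaches them in a wide random network. Wang and Yang (2027) use specially designed smooth activations and antipodal inputs to bound from below the width needed to track a mean-field limit. Their finite networks fit the data earlier than the limit does.

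A Deep Equilibrium Model (Bai et al., 2019) takes as its features the fixed point of one weight-tied layer. Gao et al. (2022) and Gao and Gao (2022) prove convergence for ReLU implicit networks with a modified prediction or a special initialization. For the plain ReLU model with Gaussian initialization, Ling et al. (2023) obtain the width $\tilde O(n^3/\lambda_*^2)$. Truong (2023) obtains the same width for activations that vanish at zero and have bounded first and second derivatives. To our knowledge this is the best bound available for that class, and no superlinear lower bound is known.

In this paper, we determine both exponents. The exponent of $n$ can be lowered from three to two and no further, and the exponent of $1/\lambda_*$ cannot be lowered. Our example makes gradient descent itself fail, so it limits every method of proof. It includes the case $\lambda_*\ge1/\mathrm{polylog}(n)$, in which nearly $n^2$ neurons are not enough.

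## 2 Problem setting

For inputs $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ and parameters $\theta=(W,U,a)\in\mathbb R^{m\times m}\times\mathbb R^{m\times d}\times\mathbb R^m$, the model is
$$T=\varphi(H),\qquad H=WT+UX,\qquad \hat y=T^\top a .$$
The columns of $T$ and $H$ are $T_j$ and $h_j$, and the entries of $H$ are $h_{kj}$. Let $r=y-\hat y$, $\Phi=\frac12\|r\|^2$ and $J=\partial\hat y/\partial\theta$. Gradient descent is
$$\theta(\tau+1)=\theta(\tau)-\eta\nabla\Phi(\tau),\qquad -\nabla\Phi=J^\top r,$$
started at $\theta(0)=(W_0,U_0,a_0)$. Put $G=T^\top T$, $\lambda_\tau=\lambda_{\min}(G(\tau))$ and $\hat X=X/\sqrt d$. Unmarked norms are Euclidean or operator norms.

**Definition 1** (Truong, 2023). A $C^2$ function $\varphi$ is *$L$-bounded* if $|\varphi(0)|$, $\|\varphi'\|_\infty$ and $\|\varphi''\|_\infty$ are all at most $L$.

We make the following assumptions.

- **Assumption 1** (Random initialization). We have $\sigma_w^2<1/(8L^2)$. The entries of $W_0$, $U_0$ and $a_0$ are independent centered Gaussians with variances $2\sigma_w^2/m$, $2/d$ and $1/m$, respectively.
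- **Assumption 2** (Input data). The inputs are pairwise non-parallel, $\|x_j\|=\sqrt d$, $|y_j|\le1$ and $d\le m$.

The variance $2/d$ is that of Ling et al. (2023). Truong (2023) prints $2/m$, but the population Gram matrix in that paper corresponds to $2/d$.

**Definition 2.** For $M\succeq0$, let $\mathcal F(M)=\mathbb E[\varphi(h)\varphi(h)^\top]$ with $h\sim\mathcal N(0,\,2\sigma_w^2M+2\hat X^\top\hat X)$. The *population Gram matrix* $K$ is the unique fixed point of $\mathcal F$, and $\lambda_*=\lambda_{\min}(K)$.

Existence and uniqueness are checked in Appendix G. Truong's recursion gives this matrix once the quantity $\mathbb E[G_{ii}]/m$ in it is replaced by its limit $K_{ii}$.

## 3 Main results

**Theorem 3.** Fix $L$ and $\sigma_w$ as in Assumption 1. There are positive constants $A,c_0,c_1,m_0$ with the following property. Let $m\ge m_0$, and let $n$ be even with
$$(\log m)^A\le n\le \sqrt m/(\log m)^A .$$
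Then there exist a smooth, strictly increasing, $L$-bounded activation with $\varphi(0)=0$, and data satisfying Assumption 2 with $y=(1,\dots,1)$, such that
$$\lambda_*\ge\frac{n}{\sqrt m\,(\log m)^A},\qquad\text{that is,}\qquad m\ge\frac{n^2}{\lambda_*^2(\log m)^{2A}} .$$
Moreover, with probability at least $1-1/m$, the following hold for every $0<\eta\le c_1/(mn)$:

- $\lambda_0\ge n\sqrt m/(\log m)^A$, and $\|W(\tau)\|<1/L$ for all $\tau$.
- $\lambda_\tau=0$ for all sufficiently large $\tau$.
- $\theta(\tau)$ converges to a local minimum of $\Phi$ that predicts $0$ on $2\lfloor c_0n\rfloor$ inputs. In particular, $\Phi(\tau)\ge\lfloor c_0n\rfloor$ for all $\tau$.

Since $\lambda_0>0$, training $a$ alone would reach zero loss. The failure is therefore caused by training the implicit layer. The learning rate $1/(mn)$ has the same order as that of Ling et al. (2023). The next result shows that Theorem 3 is tight.

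**Theorem 4.** Let $\varphi$ be $L$-bounded, let Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1)$. There are $C,c>0$, depending only on $L,\sigma_w,\varepsilon$, such that the following holds. If $\lambda_*>0$, $m\ge Cn^2/\lambda_*^2$ and $0<\eta\le c/(mn)$, then with probability at least $1-\varepsilon$ we have $\lambda_0\ge m\lambda_*/2$ and, for all $\tau$,
$$\|W(\tau)\|<1/L,\qquad\lambda_\tau\ge\lambda_0/2,\qquad\Phi(\tau)\le(1-\eta\lambda_0/2)^\tau\Phi(0).$$

**Corollary 5.** Let $p_1,p_2\ge0$. Suppose that, for some $C=C(L,\sigma_w)$, the condition $m\ge Cn^{p_1}\lambda_*^{-p_2}(\log m)^C$ guarantees $\Phi(\tau)\to0$ with probability at least $1/2$, for all $L$-bounded activations and all sufficiently small $\eta$. Then $p_1\ge2$ and $p_2\ge2$.

*Proof.* The largest $n$ allowed in Theorem 3 gives $n^{p_1}\lambda_*^{-p_2}\le m^{p_1/2+o(1)}$. The smallest gives $n^{p_1}\lambda_*^{-p_2}\le m^{p_2/2+o(1)}$. ∎

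In Theorem 3 we have $d=n-2$, and the activation depends on $m$ while $L$ stays fixed. The theorem thus concerns guarantees that are uniform over the $L$-bounded class. It does not exclude a better bound for one particular activation.

## 4 Design of the activation function and the inputs

We first describe the idea. The activation is linear except in the far Gaussian tail, and the labels are orthogonal to every linear function of the inputs. Only a small fraction $p$ of the neurons can then help to fit the labels. Each of them responds to a constant fraction of the inputs, so $\lambda_*\approx np$. Their output weights are about $m^{-1/2}$, so moving all of them by a constant changes the predictions by about $p\sqrt m$. Hence they must move far when $m\ll p^{-2}\approx n^2/\lambda_*^2$.

Most inputs lie in two clouds, on which a neuron sees a Gaussian smoothing of the activation. The others lie in two much tighter clusters. We place the maximum of the smoothed nonlinearity outside the support of the nonlinearity itself. Fitting the clouds then pulls every neuron out of the region where it could fit the tight clusters.

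Set
$$\ell=\log m,\qquad s=\ell^{-2},\qquad\gamma=\ell^{-3},\qquad N=\sqrt m/\ell,\qquad\kappa=\ell^{-A/4},$$
so that $\kappa^{-4}\le n\le\kappa^4\sqrt m$. Define $R$ by $\mathbb P(|\mathcal N(0,2)|\ge R)=N/m$. Then $R\asymp\sqrt\ell$.

In the proof of Theorem 3, the constants $C,c$ depend only on $L,\sigma_w$. The notation $\tilde O(\cdot)$ hides a factor $\ell^C$ **whose exponent does not depend on $A$**. Only finitely many such exponents occur. We choose $A$ so large that every $\tilde O(\kappa)$ term is at most $\ell^{-5}$, and then take $m_0$ large.

**Definition 6.** Fix a smooth even probability density $\chi$ supported in $[-\frac18,\frac18]$. Let
$$f=\chi*\big[(1-\gamma z)\mathbf 1_{z>0}\big]+14\chi+7\chi'+2\chi'',\qquad g(z)=\mathbb E_{\xi\sim\mathcal N(0,1)}f(z+\xi),$$
$$\psi(h)=s^2f\Big(\frac{h-R}{s}\Big),\qquad\varphi(h)=\kappa\big(h+\psi(h)\big).$$

We have $f(z)=0$ for $z\le-\frac18$ and $f(z)=1-\gamma z$ for $z\ge\frac18$. Also $|f'|,|f''|\le C$. Hence $|\psi'|\le Cs$ and $|\psi''|\le C$, and $|\psi(h)|\le Cs^2$ for $h\le R+s/\gamma$. It follows that $\varphi$ is $L$-bounded, $\varphi(0)=0$ and $\kappa/2\le\varphi'\le2\kappa$.

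**Definition 7.** Let $c_0\le1/8$ be a small absolute constant, fixed in Appendix F. Split $[n]$ into two clouds $\mathcal C_\pm$ of size $q_1$ and two tight clusters $\mathcal D_\pm$ of size $q_2=\lfloor c_0n\rfloor$. For each group of size $q$, let the $\zeta_j$ be the unit vertices of a centered regular simplex in a subspace of dimension $q-1$. Take the four subspaces and two unit vectors $e,e'$ mutually orthogonal in $\mathbb R^{n-2}$. Set $x_j=\sqrt d\,\hat x_j$, where
$$\hat x_j=\pm be+\tfrac{s}{\sqrt2}\zeta_j\quad(j\in\mathcal C_\pm),\qquad\hat x_j=\pm(b'e+\kappa e')+\kappa\zeta_j\quad(j\in\mathcal D_\pm),$$
with $b=\sqrt{1-s^2/2}$ and $b'=\sqrt{1-2\kappa^2}$.

These inputs satisfy Assumption 2. Write $\mathcal C=\mathcal C_+\cup\mathcal C_-$, $\mathcal D=\mathcal D_+\cup\mathcal D_-$ and $b_j=\hat x_j\cdot e$. Let $\mathbf v_1=\mathbf 1_{\mathcal C}/\sqrt{2q_1}$ and $\mathbf v_2=\mathbf 1_{\mathcal D}/\sqrt{2q_2}$. For $v\in\mathbb R^n$, let $v_\perp$ be its component orthogonal to $\mathbf v_1$ and $\mathbf v_2$.

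**Lemma 8.** For $z\in\mathcal Z:=[-\ell^2,\ell^3/4]$, the following hold with absolute constants.

1. $g(z)\ge0$, and $g(z)\ge c$ if $z\ge-3$.
2. $g'(z)\ge0$ if $z\le-1$, and $g'(z)\le-c\gamma$ if $z\ge-\frac38$.
3. If $|z'-z|\le\frac18$, then $|f(z')|\le Cg(z)$ and $|f'(z')|\le C|g'(z)|$.

In addition, $X\mathbf v_1=X\mathbf v_2=0$, and $\|\hat Xv\|\ge\kappa\|v_\perp\|$ for all $v$.

## 5 Proof of Theorem 3

We state the auxiliary results here and prove them in the Appendix. Fix $\bar\rho\in(2\sqrt2\sigma_w,1/L)$ and let
$$\mathcal B=\{\theta:\ \|W\|\le\bar\rho,\ \|U\|\le6\sqrt{m/d},\ \|a\|\le3\}.$$
The singular values of an $m\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). So there is a constant $\varepsilon_0\in(0,1]$ such that, with probability at least $1-Ce^{-cm}$, the ball $\mathcal B_0$ of radius $\varepsilon_0$ about $\theta(0)$ lies in $\mathcal B$.

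**Lemma 9.** Let $\varphi$ be any $L$-bounded activation. On $\mathcal B$ the equilibrium is unique, $\|T_j\|,\|h_j\|\le C\sqrt m$, and $h_j,T_j,\hat y_j$ are $C\sqrt m$-Lipschitz in $\theta$. The gradients of $\hat y_j$ in $W,U,a$ are $\delta_jT_j^\top$, $\delta_jx_j^\top$ and $T_j$, where
$$\delta_j=\operatorname{diag}(\varphi'(h_j))\beta_j,\qquad\beta_j=a+W^\top\delta_j .$$
Suppose that $\theta$ and $\theta^+=\theta+\eta J^\top r$ lie in $\mathcal B$, that $\|r\|\le D\sqrt n$ with $D\ge1$, and that $\eta\le c/(Dmn)$. Then, for every orthogonal projection $P$,
$$\|Pr^+\|^2\le\|Pr\|^2-\eta\|J^\top Pr\|^2+\eta\|J^\top(I-P)r\|^2. \tag{1}$$

We take $c_1$ to be the constant given by this lemma for $D=2$. To handle weight sharing, define for $p\in\mathbb R^m$
$$\|p\|_\#=\sup_\Pi\,2^{-|\Pi|}\|\Pi p\|_\infty ,$$
where $\Pi$ runs over all products of $|\Pi|\ge0$ factors, each equal to $LW_0$ or $LW_0^\top$. When $\|W_0\|\le1/L$,
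$$\|p\|/\sqrt m\le\|p\|_\infty\le\|p\|_\#\le\|p\|,\qquad\|W_0p\|_\#,\ \|W_0^\top p\|_\#\le(2/L)\|p\|_\#. \tag{2}$$

Let $u=\sqrt d\,U_0e$, $\varsigma_k=\operatorname{sign}u_k$ and $\xi_{kj}=\sqrt{d/2}\,(U_0\zeta_j)_k$. The rare neurons and their initial positions are
$$\mathcal A=\{k:|u_k|\ge R-1/R\},\qquad z_k(0)=(b|u_k|-R)/s .$$

**Lemma 10.** There are a constant $c_2>0$ and an event $\mathcal E$ of probability at least $1-1/m$ on which the following hold.

- **(E1)** $\mathcal B_0\subset\mathcal B$ and $\|r(0)\|\le2\sqrt n$.
- **(E2)** $|\mathcal A|\le CN$. Each of $[-2,-1]$ and $[1,2]$ contains $z_k(0)$ for at least $c_2sN$ indices $k\in\mathcal A$.
- **(E3)** The vectors $\sqrt m\,a_0$ and $\sqrt d\,U_0x$, for $x\in\{e,e',\zeta_j,\hat x_j\}$, have $\#$-norm at most $C\sqrt\ell$. Every $p$ supported on $\mathcal A$ satisfies $\|p\|_\#\le2\|p\|_\infty$.
- **(E4)** $|U_0x_i\cdot U_0x_j/m-2\hat x_i\cdot\hat x_j|\le\kappa$ for all $i,j$. The rows of $U_0$ outside $\mathcal A$ form a matrix with least singular value at least $\sqrt{m/d}$.
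- **(E5)** For every $k$, either sign, and every $1$-Lipschitz $\phi$, we have $|q_1^{-1}\sum_{j\in\mathcal C_\pm}\phi(\xi_{kj})-\mathbb E\phi(\xi)|\le\kappa$, where $\xi\sim\mathcal N(0,1)$.

We work on $\mathcal E$. For $k\in\mathcal A$ we then have $-C\ell^{3/2}\le z_k(0)\le C\ell^{5/2}$. With $V=\kappa W$, $B=(I-V)^{-1}$ and $\Psi=\psi(H)$, the equilibrium equation becomes
$$T=\kappa B(UX+\Psi),\qquad\|B-I\|\le C\kappa. \tag{3}$$
We say that $h\in\mathbb R^n$ *has position $z\in\mathcal Z$* if, for some $k\in\mathcal A$ and $\omega\in\mathbb R$,
$$h_j=(U_0x_j)_k+b_j\omega+\tilde O(\kappa)\ \text{ for all }j,\qquad z=\frac{b\varsigma_k(u_k+\omega)-R}{s}. \tag{4}$$

**Lemma 11.** (a) If $h$ has position $z$, then $h_j<0$ on the two groups of sign $-\varsigma_k$, and
$$\frac{h_j-R}{s}=z+\xi_{kj}+\tilde O(\kappa)\ \text{ on }\mathcal C_{\varsigma_k},\qquad\frac{h_j-R}{s}=z+O(1/\ell)\ \text{ on }\mathcal D_{\varsigma_k}.$$
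Furthermore,
$$\frac1{q_1}\sum_{j\in\mathcal C}\psi(h_j)=s^2g(z)+\tilde O(\kappa),\qquad\frac1{q_1}\sum_{j\in\mathcal C}\psi'(h_j)=sg'(z)+\tilde O(\kappa).$$

(b) If $\theta\in\mathcal B_0$ and the rows of $\Psi$ outside $\mathcal A$ vanish, then for all $v$,
$$\|Tv\|^2\ge c\kappa^2\big(\kappa^2m\|v_\perp\|^2+\|\Psi v\|^2\big). \tag{5}$$

(c) Let $\nu^2=c\kappa^2s^5nN$ with $c$ small enough. If, in addition, $c_2sN$ rows of $H$ have positions in $[-3,-\frac14]$, then $\|Tv\|\ge\nu\|v\|$ for all $v\perp\mathbf v_2$. If another $c_2sN$ rows have positions in $[1,2]$, this holds for all $v$.

**Proposition 12.** At initialization, $\|h_j-U_0x_j\|_\infty=\tilde O(\kappa)$, the vectors $\psi(h_j)$ and $\psi'(h_j)$ are supported on $\mathcal A$, and $\|\psi(h_j)\|_\infty\le Cs^2$. Moreover, $\lambda_0\ge\nu^2$ and $\lambda_*\ge c\nu^2/m$.

Set $\mu_0=\kappa^2\sqrt m\,n\eta$ and $\tau_1=\lceil\ell^5/\mu_0\rceil$. The main step is the following description of the whole trajectory.

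**Proposition 13.** The trajectory has finite length and stays within $\varepsilon_0/2$ of $\theta(0)$. For every $\tau\ge\tau_1$,
$$h_{kj}(\tau)\le R-s/4\quad(k\in[m],\ j\in\mathcal D),\qquad\|T(\tau)v\|\ge\nu\|v\|\quad(v\perp\mathbf v_2). \tag{6}$$

*Proof of Theorem 3.* We have $\nu^2/m=c\kappa^2\ell^{-11}n/\sqrt m$ and $\ell^{-A}=\kappa^4$. So Proposition 12 gives the bounds on $\lambda_0$ and $\lambda_*$. By Proposition 13, $\|W(\tau)\|<1/L$ and $\theta(\tau)$ converges to some $\theta_\infty$, which also satisfies (6).

Recall that $\psi$ vanishes below $R-s/8$. Near any point satisfying (6), we therefore have $\Psi\mathbf v_2=0$, and hence $T\mathbf v_2=0$ by (3). This proves $\lambda_\tau=0$ for $\tau\ge\tau_1$. It also shows that $\mathbf v_2\cdot r=\sqrt{2q_2}$, and so $\Phi\ge q_2$, throughout a neighborhood of $\theta_\infty$.

The limit is stationary, so $Tr=0$ at $\theta_\infty$. By (6), $r$ is then a multiple of $\mathbf v_2$, which means $r=\mathbf 1_{\mathcal D}$. Thus $\hat y=0$ on $\mathcal D$ and $\Phi(\theta_\infty)=q_2$, so $\theta_\infty$ is a local minimum. Finally, $\Phi(\tau)$ is nonincreasing by (1). ∎

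## 6 Proof of Theorem 4

The proof uses the last-layer argument of Nguyen (2021), as do Ling et al. (2023) and Truong (2023). The factor $n$ is saved because (1) retains the descent contributed by $W$ and $U$, which those papers bound as an error term. The path-length estimate follows Oymak and Soltanolkotabi (2019). In this section, constants may also depend on $\varepsilon$.

**Proposition 14.** With probability at least $1-\varepsilon/3-Ce^{-cm}$, we have $\|G(0)/m-K\|_F\le Cn/\sqrt m$.

*Proof of Theorem 4.* Since $\lambda_*\le K_{11}\le C$, the hypothesis makes $m$ large. Also $\mathbb E[\|\hat y(0)\|^2\mid W_0,U_0]=\|T(0)\|_F^2/m$. By Markov's inequality, Weyl's inequality and Proposition 14, with probability at least $1-\varepsilon$,
$$\mathcal B_0\subset\mathcal B,\qquad\|r(0)\|\le C\sqrt n,\qquad\lambda_0\ge m\lambda_*/2 .$$

Suppose that $\lambda_t\ge\lambda_0/2$ and $\|\theta(t)-\theta(0)\|\le\varepsilon_0/2$ for all $t<\tau$. Each step has length at most $C/\sqrt m\le\varepsilon_0/2$, so (1) applies with $P=I$. Since $\|\nabla\Phi\|\ge\|Tr\|\ge\sqrt{\lambda_0/2}\,\|r\|$, we obtain
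$$\Phi(t+1)\le(1-\eta\lambda_0/2)\Phi(t),\qquad\|r(t)\|-\|r(t+1)\|\ge\sqrt{\lambda_0/8}\;\eta\|\nabla\Phi(t)\| .$$
Summing the second inequality gives $\|\theta(\tau)-\theta(0)\|\le C\sqrt{n/\lambda_0}$. By Lemma 9, $\|T(\tau)-T(0)\|\le Cn\sqrt{m/\lambda_0}$.

The width hypothesis makes $\lambda_0/(n\sqrt m)$ larger than any prescribed constant. The two bounds are then at most $\varepsilon_0/2$ and $(1-2^{-1/2})\sqrt{\lambda_0}$, respectively. Hence $\lambda_\tau\ge\lambda_0/2$, which closes the induction. ∎

## 7 Conclusion

Up to logarithmic factors, width $n^2/\lambda_*^2$ is necessary and sufficient for gradient descent to train every DEQ with an $L$-bounded activation. Below this width, the least eigenvalue can be carried by so few neurons that training reduces it to zero. It remains open whether the same lower bound holds for a fixed activation such as $\tanh$, or in fixed input dimension.

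## A Proof of Lemma 8

Let $\mathfrak n$ and $F$ be the standard normal density and distribution function. Then $g=\chi*g_0$, where
$$g_0(z)=(1-\gamma z)F(z)+(2z^2-7z+12-\gamma)\mathfrak n(z),$$
$$g_0'(z)=-(2z+1)(z^2-4z+6)\mathfrak n(z)-\gamma F(z).$$
Both quadratics are positive on $\mathbb R$. The first formula therefore gives item 1.

For $z\le-\frac78$ we have $F(z)\le\mathfrak n(z)/|z|$, so $g_0'(z)\ge0$. For $z\ge-\frac12$ we have $g_0'(z)\le-\gamma F(-\frac12)$. This gives item 2.

In item 3, the left sides vanish if $z\le-\frac14$. If $z\ge-\frac14$, then $g(z)\ge c$ and $|f(z')|\le C$. If $|z|\le\frac14$, then $g'(z)\le-c$, because $g_0'\le-c$ on $[-\frac38,\frac38]$. If $z\ge\frac14$, then $f'(z')=-\gamma$ and item 2 applies.

The identities $X\mathbf v_1=X\mathbf v_2=0$ follow from Definition 7. Write $v_\perp=v'+v''$, where $v'$ sums to zero on each group and
$$v''=p_1(\mathbf 1_{\mathcal C_+}-\mathbf 1_{\mathcal C_-})+p_2(\mathbf 1_{\mathcal D_+}-\mathbf 1_{\mathcal D_-}).$$
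The Gram matrix of a simplex acts as $q/(q-1)$ on vectors with zero sum, so $\|\hat Xv'\|\ge\kappa\|v'\|$. The vector $\hat Xv''=2q_1p_1be+2q_2p_2(b'e+\kappa e')$ is orthogonal to $\hat Xv'$. Its norm is at least $c\kappa n(|p_1|+|p_2|)\ge\kappa\|v''\|$. ∎

## B Proof of Lemma 9

The layer is a contraction with constant $L\bar\rho<1$. The size and Lipschitz bounds follow from
$$\|T_j\|\le L\sqrt m+L(\bar\rho\|T_j\|+6\sqrt m),\qquad\|\Delta h_j\|\le L\bar\rho\|\Delta h_j\|+C\sqrt m\|\Delta\theta\| .$$

Write $\Delta T_j=\operatorname{diag}(\varphi'(h_j))\Delta h_j+p_j$, where $\|p_j\|_1\le L\|\Delta h_j\|^2/2$. Substituting
$$\Delta h_j=W\Delta T_j+\Delta W\,T_j+\Delta U\,x_j+\Delta W\Delta T_j$$
and solving for $\Delta T_j$ gives
$$\Delta\hat y_j=\Delta a\cdot T_j+\delta_j\cdot(\Delta W\,T_j+\Delta U\,x_j)+\big[\Delta a\cdot\Delta T_j+\delta_j\cdot\Delta W\Delta T_j+\beta_j\cdot p_j\big].$$
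Since $\|\beta_j\|,\|\delta_j\|\le C$, the bracket is $O(m\|\Delta\theta\|^2)$. This identifies the gradients. For $\Delta\theta=\eta J^\top r$, it also gives
$$\|Pr^+\|^2\le\|Pr\|^2-2\eta\langle J^\top Pr,J^\top r\rangle+CDmn\,\eta^2\|J^\top r\|^2 .$$
The last term is at most $\eta\|J^\top r\|^2$. Expanding $J^\top r=J^\top Pr+J^\top(I-P)r$ yields (1). ∎

## C Proof of Lemma 10

We show that each item fails with probability $O(m^{-2})$.

**(E1).** On $\mathcal B$ we have $\|T_j\|\le2\kappa\|h_j\|\le C\kappa\sqrt m$. Since $a_0$ is independent of $T(0)$, a Gaussian tail bound gives $\max_j|\hat y_j(0)|\le C\kappa\sqrt\ell$.

**(E2).** On $[R-1/R,R+1/R]$, the density of $|u_k|$ is of order $RN/m$. Hence $\mathbb P(k\in\mathcal A)\le CN/m$, and each of the two intervals contains $z_k(0)$ with probability at least $csN/m$. The $u_k$ are independent, so Chernoff's bound applies.

**(E3).** Products with $|\Pi|\ge\log_2m$ contribute at most $\|p\|_\infty$ to $\|p\|_\#$. There are fewer than $2m$ shorter products, each of norm at most one. Conditioning on $W_0$ and using Gaussian tails proves the first claim.

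The law of $W_0$ is invariant under orthogonal conjugation. So the $k$th column of a fixed product $\Pi$, with its $k$th entry removed, has a rotation-invariant law in $\mathbb R^{m-1}$. By concentration on the sphere and a union bound, all off-diagonal entries of all short products are at most $C\sqrt{\ell/m}$ in absolute value. For $p$ supported on $\mathcal A$, it follows that
$$\|\Pi p\|_\infty\le\big(1+CN\sqrt{\ell/m}\big)\|p\|_\infty\le2\|p\|_\infty .$$

**(E4).** The first claim is Bernstein's inequality. After deleting any fixed set of at most $\sqrt m$ rows, the singular value bound fails with probability at most $2e^{-cm}$. There are at most $(m+1)^{\sqrt m}$ such sets.

**(E5).** Within a cloud, $(\xi_{kj})_j$ has the law of $\sqrt{q_1/(q_1-1)}\,(Y_j-\bar Y)_j$, where the $Y_j$ are independent standard normals. Consider the Wasserstein-1 distance between the empirical law of the $Y_j$ and $\mathcal N(0,1)$. Its mean is at most $q_1^{-1/2}\int\sqrt{F(1-F)}$, and it is a $q_1^{-1/2}$-Lipschitz function of $Y$. By Gaussian concentration, it is $O(\sqrt{\ell/n})$ for all $k$ and both signs. The same bound holds for the effect of centering and rescaling. Finally, $C\sqrt{\ell/n}\le\kappa$. ∎

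## D Proof of Lemma 11

(a) By (4) and (E3),
$$h_j=\pm\varsigma_k(R+sz)+s\xi_{kj}+\tilde O(\kappa)\ \text{ on }\mathcal C_\pm,\qquad h_j=\pm\varsigma_k\tfrac{b'}b(R+sz)+\tilde O(\kappa)\ \text{ on }\mathcal D_\pm .$$
Here $R+sz\ge R-1$ and $(b'/b-1)(R/s+z)=O(s^2\ell^3)=O(1/\ell)$. This proves the pointwise claims. The averages follow from (E5), applied to $f(z+\cdot)$ and $f'(z+\cdot)$.

(b) By (3), $\|Tv\|\ge\frac\kappa2\|UXv+\Psi v\|$. Restricting to the rows outside $\mathcal A$, and using (E4) and $\|U-U_0\|\le1$, gives $\|UXv+\Psi v\|\ge\frac12\sqrt m\|\hat Xv\|$. Consequently,
$$\|\Psi v\|\le\|UXv+\Psi v\|+6\sqrt m\|\hat Xv\|\le13\|UXv+\Psi v\| .$$
Lemma 8 now gives (5).

(c) Let $h,h'$ have positions in $[-3,-\frac14]$ and $[1,2]$, and put $\pi=\psi(h)$, $\pi'=\psi(h')$. By (a) and Lemma 8,
$$\|\pi\|,\|\pi'\|\le Cs^2\sqrt n,\qquad\pi\cdot\mathbf v_1\ge cs^2\sqrt n,\qquad\pi\cdot\mathbf v_2=0,\qquad\pi'\cdot\mathbf v_2\ge cs^2\sqrt n .$$
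Solving first for $v\cdot\mathbf v_1$ and then for $v\cdot\mathbf v_2$, we get
$$(\pi\cdot v)^2+s^4n\|v_\perp\|^2\ge cs^4n(v\cdot\mathbf v_1)^2,\qquad(\pi\cdot v)^2+(\pi'\cdot v)^2+s^4n\|v_\perp\|^2\ge cs^4n\|v\|^2. \tag{7}$$
Sum over $c_2sN$ rows, or over that many disjoint pairs of rows. Then apply (5), noting that $s^5nN\le\kappa^2m$. ∎

## E Proof of Proposition 12

Iterate $h^{(l)}=\kappa W_0p^{(l)}+U_0x_j$ and $p^{(l+1)}=h^{(l)}+\psi(h^{(l)})$ from $p^{(0)}=0$. Then $h^{(l)}\to h_j(0)$. If $\|p^{(l)}\|_\#\le\ell$, then (2) gives $\|h^{(l)}-U_0x_j\|_\#\le C\kappa\ell$. For $k\notin\mathcal A$,
$$(U_0x_j)_k+\tilde O(\kappa)\le R-1/R+Cs\sqrt\ell\le R-1/(2R). \tag{8}$$
So $\psi(h^{(l)})$ is supported on $\mathcal A$, with entries of size at most $Cs^2$. By (E3), $\|p^{(l+1)}\|_\#\le C\sqrt\ell\le\ell$. Induction and passage to the limit prove the first claims. In particular, row $k\in\mathcal A$ of $H(0)$ has position $z_k(0)$. By (E2) and Lemma 11(c), $\lambda_0\ge\nu^2$.

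Now let $h\sim\mathcal N(0,\Sigma)$ with $\Sigma=2\sigma_w^2K+2\hat X^\top\hat X$. All diagonal entries of $K$ solve the same scalar equation, so they are equal. They are at most $C\kappa^2$, since $|\varphi(x)|\le2\kappa|x|$. Gaussian integration by parts gives
$$\mathbb E[(v\cdot\varphi(h))(v\cdot h)]=\mathbb E[\varphi'(h_1)]\,v^\top\Sigma v .$$
By Cauchy–Schwarz, $v^\top Kv\ge\frac{\kappa^2}4v^\top\Sigma v$. Since $\kappa\psi(h)=\varphi(h)-\kappa h$, Lemma 8 yields
$$v^\top Kv\ge c\kappa^2\big(\kappa^2\|v_\perp\|^2+\mathbb E(v\cdot\psi(h))^2\big). \tag{9}$$

Realize $h$ as the first row of $U_0X$ plus an independent $\mathcal N(0,2\sigma_w^2K)$ vector. With probability at least $1-1/m$, the latter has all entries $O(\kappa\sqrt\ell)$. Hence $h$ has a position in $[-2,-1]$ with probability at least $csN/m-2/m$, and likewise for $[1,2]$. Average the second inequality of (7) over the two conditional laws. This gives
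$$\mathbb E(v\cdot\psi(h))^2+\frac{s^5nN}m\|v_\perp\|^2\ge c\,\frac{s^5nN}m\|v\|^2 .$$
Together with (9), it proves $\lambda_*\ge c\nu^2/m$. ∎

## F Proof of Proposition 13

Let $\tilde r(t)=r(t)$ for $t<\tau_1$, and $\tilde r(t)=r(t)-(\mathbf v_2\cdot r(t))\mathbf v_2$ for $t\ge\tau_1$. Introduce the rescaled variables
$$w=\kappa^2\sqrt m\,\eta\tilde r,\quad\alpha=\kappa\sqrt m\,a,\quad\hat T_j=T_j/\kappa,\quad\hat\delta_j=\sqrt m\,\delta_j,\quad\hat\beta_j=\kappa\sqrt m\,\beta_j .$$
With $E_j=\operatorname{diag}(\psi'(h_j))$, on $\mathcal B$ we have
$$\hat\delta_j=(I+E_j)\hat\beta_j,\qquad\hat\beta_j=\alpha+V^\top\hat\delta_j,\qquad\|\hat T_j\|\le C\sqrt m,\qquad\|\hat\delta_j\|\le C\kappa\sqrt m. \tag{10}$$
In particular, $\|J\|\le C\kappa\sqrt{mn}$. Define
$$\omega_k(\tau)=2\sum_{t<\tau}\alpha_k(t)\sum_iw_i(t)\,b_i\,\psi'(h_{ki}(t)),\qquad z_k(\tau)=\frac{b\varsigma_k(u_k+\omega_k(\tau))-R}s .$$

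Call a time $\tau$ *regular* if the following hold at that time.

- **(R1)** $\|\theta(\tau)-\theta(0)\|\le\varepsilon_0/2$.
- **(R2)** $\|\hat\delta_j\|_\#\le\ell^8$ for all $j$.
- **(R3)** For $k\notin\mathcal A$ and all $j$, $h_{kj}\le R-1/(2R)$.
- **(R4)** For $k\in\mathcal A$ and all $j$, $z_k\in\mathcal Z$ and $h_{kj}\le R+s/(2\gamma)$.
- **(R5)** If $\tau\ge\tau_1$, then (6) holds.

Assume that all $t<\tau$ are regular. We show that $\tau$ is regular. No constant below depends on $\tau$ or $\eta$, so every estimate obtained at time $\tau$ also holds at earlier times. Sums over $t$ run over $t<\tau$.

**Step 0: Immediate consequences.** As long as $\|r\|\le2\sqrt n$, one step moves $\theta$ by at most $C\kappa/\sqrt m$ and each $h_j$ by at most $C\kappa$. By (R1) and (1), at all times up to $\tau$ we have $\theta\in\mathcal B_0$ and $\|r\|\le2\sqrt n$. At these times, $\psi(h_j)$ and $\psi'(h_j)$ are supported on $\mathcal A$, and $\|\psi(h_j)\|_\infty\le Cs^2$. This follows from (R3) and (R4) at the preceding time, or from Proposition 12 at time $0$. Thus (5) applies.

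If $\tau_1\le t<\tau$, then (R5) and (3) show that $T\mathbf v_2=0$ near $\theta(t)$. Hence $J(t)^\top\mathbf v_2=0$ and $\mathbf v_2\cdot r(t)=\sqrt{2q_2}$. So $J^\top r=J^\top\tilde r$ for all $t<\tau$, and the updates read
$$\alpha^+=\alpha+\sum_iw_i\hat T_i,\qquad V^+=V+\frac1m\sum_iw_i\hat\delta_i\hat T_i^\top,\qquad U^+=U+\frac1{\kappa^2m}\sum_iw_i\hat\delta_ix_i^\top. \tag{11}$$

**Step 1: Length of the trajectory.** By (1), $\sum_t\eta\|\nabla\Phi\|^2\le4n$. The steps before $\tau_1$ therefore have total length at most $2\sqrt{n\eta\tau_1}=\tilde O(\kappa^{-1}m^{-1/4})$. They contribute at most $2\mu_0\tau_1\le4\ell^5$ to $\sum_t\sqrt n\|w\|$.

For $\tau_1\le t\le\tau-2$, the component $\mathbf v_2\cdot r$ does not change, and $\|\nabla\Phi\|\ge\|T\tilde r\|\ge\nu\|\tilde r\|$. So (1) gives
$$\|\tilde r(t)\|-\|\tilde r(t+1)\|\ge\tfrac\nu2\,\eta\|\nabla\Phi(t)\|\ge\tfrac{\nu^2}2\,\eta\|\tilde r(t)\| .$$
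These steps have total length at most $4\sqrt n/\nu=\tilde O(\kappa^{-1}m^{-1/4})$. The last step was bounded in Step 0. The geometric decay of $\|\tilde r\|$ also shows that, for $\tau_1\le t'<\tau$,
$$\sum_{t'\le t<\tau}\sqrt n\|w(t)\|\le\frac{2\kappa^2\sqrt{mn}}{\nu^2}\|\tilde r(t')\|\le C\ell^{11}\frac{\|\tilde r(t')\|}{\sqrt n}. \tag{12}$$
Finally, (5) gives $\|w_\perp\|\le C\eta\|\nabla\Phi\|$. Since $\sqrt n\,m^{-1/4}\le\kappa^2$, we conclude that
$$\sum_t\eta\|\nabla\Phi\|=\tilde O(\kappa^{-1}m^{-1/4}),\qquad\sum_t\sqrt n\|w\|\le C\ell^{11},\qquad\sum_t\sqrt n\|w_\perp\|=\tilde O(\kappa). \tag{13}$$
The first bound proves (R1).

**Step 2: The effect of weight sharing.** Write $V_0=\kappa W_0$, $\Delta V=V(\tau)-V_0$ and $\Delta U=U(\tau)-U_0$. By (10), (11), (13) and (R2),
$$\|\Delta Vp\|_\#=\tilde O(\|p\|/\sqrt m),\qquad\|\Delta Ux_j\|_\#=\tilde O\big(d/(\kappa^2m)\big)=\tilde O(\kappa).$$
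By (2), $\|V_0p\|_\#\le C\kappa\|p\|_\#$. Apply these bounds and (E3) to
$$\hat T_j=V_0\hat T_j+\Delta V\hat T_j+Ux_j+\psi(h_j),\qquad Bp=p+V_0Bp+\Delta VBp .$$
We obtain
$$\|\hat T_j\|_\#=\tilde O(1),\qquad\|Bp-p\|_\#=\tilde O\big(\kappa\|p\|_\#+\|p\|/\sqrt m\big). \tag{14}$$
Transposing the update of $V$, and using (14) and $\|\hat\delta_i\|\le C\kappa\sqrt m$, gives
$$\|V^\top p\|_\#=\tilde O(\kappa)\|p\|_\#. \tag{15}$$

By (3), the increment of $\alpha$ is $B(UXw_\perp+\Psi w)$. Here
$$\|UXw_\perp\|_\#=\tilde O(\sqrt n\|w_\perp\|),\qquad\|\Psi w\|_\#\le Cs^2\sqrt n\|w\|,\qquad\|\Psi w\|/\sqrt m\le\kappa\sqrt n\|w\| .$$
Also $\|\alpha(0)\|_\#=\tilde O(\kappa)$. Hence (13) and (14) yield
$$\Big\|\alpha(\tau)-\sum_t\Psi(t)w(t)\Big\|_\#=\tilde O(\kappa). \tag{16}$$
It follows that $\|\alpha(\tau)\|_\#\le C\ell^7$, and that $\|\alpha(\tau)\|_\#\le C\ell$ if $\tau\le\tau_1$. By (E3), $\|E_jp\|_\#\le Cs\|p\|_\#$. So (10) and (15) give
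$$\|\hat\delta_j\|_\#\le C\ell^7,\qquad\|\hat\beta_j-\alpha\|_\#=\tilde O(\kappa). \tag{17}$$
This proves (R2).

By (3), $\|\hat T_j-U_0x_j\|\le C\kappa\sqrt m$. With (E4) and Definition 7, this gives
$$\hat T_i(t)\cdot\hat T_j(\tau)/m=2b_ib_j+O(\kappa)+O(\mathbf 1_{i=j}).$$
The diagonal term is negligible, because $\sum_t|w_j|\le\sum_t(C\|w\|/\sqrt n+\|w_\perp\|)=\tilde O(\kappa)$. Therefore, in the supremum norm,
$$h_j(\tau)=U_0x_j+\Delta V\hat T_j+\tilde O(\kappa)=U_0x_j+2b_j\sum_t\sum_iw_ib_i(I+E_i)\alpha+\tilde O(\kappa).$$
Since $|\sum_iw_ib_i|=|e\cdot\hat Xw_\perp|\le\sqrt n\|w_\perp\|$, the term with $I$ is also $\tilde O(\kappa)$. Thus
$$h_{kj}(\tau)=(U_0x_j)_k+b_j\omega_k(\tau)+\tilde O(\kappa). \tag{18}$$
For $k\notin\mathcal A$ we have $\omega_k=0$, so (8) proves (R3).

**Step 3: The sign of the residual.** Put $\mu=\frac12\sum_{j\in\mathcal C}w_j$ and $\mu'=\frac12\sum_{j\in\mathcal D}w_j$. Then $w-w_\perp$ equals $\mu/q_1$ on $\mathcal C$ and $\mu'/q_2$ on $\mathcal D$. We claim that
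$$\mu\ge\mu_0/4,\ \ |\mu'|\le4c_0\mu\ \ (t<\tau_1);\qquad\mu'=0\ \ (t\ge\tau_1);\qquad\sum_t\max(-\mu,0)=\tilde O(\kappa). \tag{19}$$

For $t\le\tau_1$, (15) gives $\|B^\top\alpha\|_\infty\le C\ell$. Hence, for $i=1,2$,
$$|\mathbf v_i\cdot\hat y|=m^{-1/2}|B^\top\alpha\cdot\Psi\mathbf v_i|\le Cm^{-1/2}\ell Ns^2\sqrt n=Cs^2\sqrt n .$$
At these times, the mean residuals on $\mathcal C$ and on $\mathcal D$ are both $1+o(1)$. This proves the first claim, and shows that $\mu$ is also positive at time $\tau_1$. The second claim holds by the definition of $\tilde r$.

For the third claim, let $v$ be a unit vector with $Xv=0$. By (3), $\|Tv\|\le C\kappa\sqrt{nN}$. By (10),
$$\delta_j=m^{-1/2}B^\top\alpha+m^{-1/2}B^\top E_j\hat\beta_j .$$
The first term does not depend on $j$ and has norm $O(\kappa)$. The second has norm $\tilde O(\sqrt{N/m})$. The blocks of $J^\top v$ are $Tv$, $\sum_jv_j\delta_jT_j^\top$ and $\sum_jv_j\delta_jx_j^\top$. Since $\|T_j\|,\|x_j\|\le C\kappa\sqrt m$, we get $\|J^\top v\|=\tilde O(\kappa\sqrt{nN})$.

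Apply (1) with $Pr=r_\perp$, and use (5):
$$\|r_\perp(t+1)\|^2\le(1-c\eta\kappa^4m)\|r_\perp(t)\|^2+\eta\,\tilde O(\kappa^2n^2N).$$
We have $\eta\kappa^4m\tau_1\ge\ell^5$ and $nN\le\kappa^4m$. Hence $\|r_\perp(t)\|=\tilde O(\kappa\sqrt n)$ for $t\ge\tau_1$.

Suppose that $\mu$ first becomes negative at a time $t'+1<\tau$. Then $t'\ge\tau_1$, and
$$0\le\mathbf v_1\cdot r(t')\le\|\hat y(t'+1)-\hat y(t')\|\le C\kappa mn\eta\|\tilde r(t')\|\le\tfrac12\|\tilde r(t')\| .$$
So $\|\tilde r(t')\|\le2\|r_\perp(t')\|=\tilde O(\kappa\sqrt n)$. Since $|\mu|\le\sqrt n\|w\|$, (12) completes the proof of (19).

**Step 4: The motion of the rare neurons.** Fix $k\in\mathcal A$. By (18) and (R4), row $k$ of $H(t)$ has position $z_k(t)$ for each $t<\tau$. Lemma 11(a) and item 3 of Lemma 8 give
$$(\Psi w)_k=s^2g(z_k)\big[\mu+O(|\mu'|)\big]+\tilde O\big(\kappa|\mu|+\sqrt n\|w_\perp\|\big),$$
$$\sum_iw_ib_i\psi'(h_{ki})=\varsigma_ksg'(z_k)\big[b\mu+O(|\mu'|)\big]+\tilde O\big(\kappa|\mu|+\sqrt n\|w_\perp\|\big).$$
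The constants in $O(|\mu'|)$ come from Lemma 8 and do not depend on $c_0$. We fix $c_0$ so small that, by (19), these terms are at most $|\mu|/4$.

Let $\mu_+=\max(\mu,0)$. By (13), (16) and (19), there are numbers $\vartheta(t),\vartheta'(t)\in[\frac12,3]$ such that
$$\alpha_k(t)=\bar\alpha(t)+\tilde O(\kappa),\qquad\bar\alpha(t):=s^2\sum_{t'<t}\vartheta(t')\mu_+(t')g(z_k(t'))\ge0,$$
$$z_k(t+1)-z_k(t)=\vartheta'(t)\,\mu_+(t)\,\bar\alpha(t)\,g'(z_k(t))+\mathrm{err}(t),\qquad\sum_t|\mathrm{err}(t)|=\tilde O(\kappa). \tag{20}$$

Each increment is $\tilde O(\kappa)$, because $\mu_+\le2\mu_0\le\kappa$. By Lemma 8, the main term in (20) is nonnegative when $z_k\le-1$ and nonpositive when $z_k\ge-\frac38$. Summing from the last crossing of either level gives, for every $t\le\tau$,
$$\min\{z_k(t),-1\}-\tilde O(\kappa)\le z_k(\tau)\le\max\{z_k(t),-\tfrac38\}+\tilde O(\kappa). \tag{21}$$
Taking $t=0$ shows that $z_k(\tau)\in\mathcal Z$. With (18) and Lemma 11(a), this proves (R4).

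Now let $\tau\ge\tau_1$, and suppose that $z_k(t)>-\frac38$ for all $t\le\tau_1$. Lemma 8 and (19) give $\bar\alpha(t)\ge cs^2\mu_0t$ at these times. By (20),
$$z_k(\tau_1)\le C\ell^{5/2}-c\gamma s^2(\mu_0\tau_1)^2\le C\ell^{5/2}-c\ell^3<-1,$$
which is a contradiction. So (21) gives $z_k(\tau)\le-\frac38+\tilde O(\kappa)$ for every $k\in\mathcal A$. Lemma 11(a) and (R3) then prove the first half of (6).

By (21), the neurons with $z_k(0)\in[-2,-1]$ have positions in $[-3,-\frac14]$ at time $\tau$. The second half of (6) follows from (E2) and Lemma 11(c). This proves (R5).

Hence every time is regular. The length of the trajectory is finite by (13). ∎

## G Proof of Proposition 14

**Stability of the fixed point.** We have $\mathcal F(M)_{ii}=\mathcal F_1(M_{ii})$, where $\mathcal F_1(q)=\mathbb E\,\varphi(\sqrt{2\sigma_w^2q+2}\,\xi)^2$. The triangle inequality in $L^2$ and the bound $\sqrt2\sigma_wL<\frac12$ give
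$$\big|\sqrt{\mathcal F_1(q)}-\sqrt{\mathcal F_1(q')}\big|\le\min\big\{\tfrac12|\sqrt q-\sqrt{q'}|,\ C|q-q'|\big\}. \tag{22}$$
The derivative of $\mathbb E[\varphi(h_i)\varphi(h_j)]$ in the covariance of $h_i,h_j$ is $\mathbb E[\varphi'(h_i)\varphi'(h_j)]$. Its derivative in the variance of $h_i$ is $\frac12\mathbb E[\varphi''(h_i)\varphi(h_j)]$. So, for $M,M'\succeq0$ with bounded diagonals and $i\ne j$,
$$|\mathcal F(M)_{ij}-\mathcal F(M')_{ij}|\le\tfrac14|M_{ij}-M'_{ij}|+C|M_{ii}-M'_{ii}|+C|M_{jj}-M'_{jj}|. \tag{23}$$
By (22) and (23), the iterates of $\mathcal F$ converge to a unique fixed point $K$, whose entries are bounded by $C$.

**The empirical matrix is an approximate fixed point.** We use Gaussian conditioning (Bolthausen, 2014), which Ling et al. (2023) applied to DEQs. Fix $i,j$, and write $W_0=\sigma_w\sqrt{2/m}\,\Gamma$ with $\Gamma$ standard Gaussian. Let $T^{(l)}$ be the iterates of the layer from $T^{(0)}=0$.

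Apply Gram–Schmidt to $T_i^{(1)},T_j^{(1)},T_i^{(2)},T_j^{(2)},\dots$. When a vector lies in the span already built, choose a new direction by a fixed measurable rule. Stop at an orthonormal basis $o_1,\dots,o_m$. Each $o_p$ is a function of $U_0$ and $\Gamma o_1,\dots,\Gamma o_{p-1}$. Therefore the vectors $Y_p=\Gamma o_p$ are independent standard Gaussians, independent of $U_0$.

On the event $\theta(0)\in\mathcal B$, we have $\|T_i-T_i^{(l)}\|\le C\sqrt m(L\bar\rho)^l$. Hence $W_0T_i=\sum_p\mathsf c_pY_p$, where $\mathsf c_p=\sigma_w\sqrt{2/m}\;o_p\cdot T_i$, and $\mathsf c$ lies in the deterministic box
$$\mathcal Q=\{\mathsf c:|\mathsf c_p|\le C(L\bar\rho)^{p/2}\text{ for all }p\}.$$
The same holds for $T_j$. For deterministic $\mathsf c,\mathsf c'\in\mathcal Q$, let $Z(\mathsf c,\mathsf c')$ be
$$\frac1m\,\varphi\Big(\sum_p\mathsf c_pY_p+U_0x_i\Big)\cdot\varphi\Big(\sum_p\mathsf c'_pY_p+U_0x_j\Big)$$
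minus its expectation. This is an average of $m$ independent centered variables. By Bernstein's inequality, its subexponential norm is at most $C/\sqrt m$. Its increments have subexponential norm at most $C/\sqrt m$ times the Euclidean distance between the indices.

The metric entropy of $\mathcal Q^2$ at scale $x\le1$ is $O(\log^2(2/x))$, which is integrable. The chaining inequality bounds the subexponential norm of the largest increment by $C/\sqrt m$ times the entropy integral (van der Vaart and Wellner, 1996, Corollary 2.2.5). Thus $Z_{ij}=\sup|Z|$ satisfies $\mathbb EZ_{ij}^2\le C/m$. Evaluating at the actual coefficients, with $\hat G=G(0)/m$, gives
$$|\hat G_{ij}-\mathcal F(\hat G)_{ij}|\le Z_{ij}.$$

**Comparison with $K$.** Put $q=\mathcal F_1(\hat G_{ii})$, so that $|q-\hat G_{ii}|\le Z_{ii}$. Using both bounds in (22),
$$|\sqrt q-\sqrt{K_{ii}}|\le CZ_{ii}+\tfrac12|\sqrt q-\sqrt{K_{ii}}| .$$
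Hence $|\hat G_{ii}-K_{ii}|\le CZ_{ii}$. By (23), $|\hat G_{ij}-K_{ij}|\le C(Z_{ij}+Z_{ii}+Z_{jj})$. The sum of the squares of these bounds has expectation at most $Cn^2/m$, and Markov's inequality completes the proof. ∎
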